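\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Rates for Two-Subdomain Schwarz Methods for Maxwell's
Equations with Transmission Conditions of Even Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual optimized Schwarz methods for Maxwell's equations treat
transverse electric and transverse magnetic waves separately, and so
behave like methods for a scalar equation. We show that coupling the two
polarizations gives asymptotically faster methods, and we determine how
fast they can be. We work in the standard model: the stationary Schwarz
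iteration on two half spaces, with constant coefficients and any
conductivity $\sigma\ge0$, time harmonic or time discretized, with a
fixed neighborhood of the resonance removed in the undamped time
harmonic case. For each even $d\ge2$, the best convergence factor among
all tangential differential transmission conditions of order $d$ with
constant coefficients is $1-\Theta(h^{1/(8d+4)})$ without overlap, and
$1-\Theta(h^{1/(8d+5)})$ with overlap $h$, as the mesh size $h$ tends to
zero. Explicit conditions attain these rates. For second order
conditions the exponents are $1/20$ and $1/21$, whereas conditions that
keep the polarizations separate cannot do better than $1/12$ and $1/13$.
In the time discretized case without overlap, we also determine the
logarithm of the best convergence factor within a factor of two for
every $h$.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
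\markboth{SHARP RATES FOR SCHWARZ METHODS}{SHARP RATES FOR SCHWARZ METHODS}

\section{Introduction}\label{intro}

The speed of a Schwarz method depends on the information that the
subdomains exchange. Lions \cite{Lions} introduced Robin transmission
conditions, and Despr\'es, Joly and Roberts \cite{DJR} used impedance
conditions for Maxwell's equations. In an optimized Schwarz method, one
fixes a class of local transmission conditions and selects the member
with the smallest convergence factor on a model problem with two
subdomains; see \cite{Gander,GZ}. After earlier work in \cite{AG},
Dolean, Gander and Gerardo-Giorda \cite{DGG} constructed a hierarchy of
second order conditions of this kind for Maxwell's equations. They
computed the convergence factors for zero conductivity. In the time
harmonic case their best conditions give $1-O(h^{1/4})$ without overlap
and $1-O(h^{1/5})$ with overlap $h$. In the time discretized case the
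exponents are $1/5$ and $1/6$.

This hierarchy was later extended to conducting media in \cite{EDGL}.
Second order conditions with separate parameters for transverse electric
(TE) and transverse magnetic (TM) waves were developed and optimized in
\cite{RL,PL,DGLLP}, and Pad\'e conditions in \cite{ETAG}. On a flat
interface all these conditions are diagonal with respect to the TE--TM
splitting, a property which also underlies the waveguide analysis in
\cite{DTT}. The iteration then consists of two scalar iterations. For
scalar problems, one can weaken the dependence on $h$ by using different
higher order conditions on the two sides \cite{DGK}, by using rational
conditions \cite{KZ}, or by changing the parameters from one iteration
to the next \cite{GG}. Other developments leave the setting considered
here. They use nonlocal operators \cite{CCP}, exploit jumps in the
coefficients \cite{DGV}, treat impedance conditions in heterogeneous
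media \cite{CGSY}, or impose an overdetermined set of traces by
projection \cite{STS}.

Our aim is to find the best rate that the model problem of \cite{DGG}
allows when the order $d$ of the transmission conditions is prescribed,
and nothing else about their form. Let $\rho_d^*$ be the infimum of the
convergence factors of the stationary iteration over all pairs of
tangential differential conditions of order at most $d$ with constant
complex coefficients. These may be anisotropic, different on the two
sides, and dependent on $h$ and on the overlap $L$. For fixed physical
parameters, with the resonance excluded as in \cite{DGG}, we prove for
every even $d\ge2$ that
\[
  1-\rho_d^*\asymp\max\big(h^{\frac1{8d+4}},\,L^{\frac1{8d+5}}\big)
  \qquad\mbox{for small $h$ and $L$}.
\]
For conditions that are diagonal in the TE--TM splitting, we show that
the denominators cannot exceed $4d+4$ and $4d+5$. No choice of
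parameters in the diagonal families above can therefore reach the rate
of the new conditions of the same order.

The gain comes from making the $2\times2$ iteration matrix traceless.
Both eigenvalues then have the same modulus, so each parameter damps
both polarizations. The effect resembles the cycling of parameters of
Gander and Golub \cite{GG}, but here the subdomain problems never
change. Several ingredients are classical: Beltrami fields
\cite{Lakhtakia}, boundary operators in product form \cite{Higdon},
geometrically spaced parameters \cite{Newman}, and Zolotarev's extremal
problem \cite{Wachspress,BT}. Boundaries that convert one polarization
into the other are also known in electromagnetics \cite{LS}. To our
knowledge, the traceless construction and the matching bound for
arbitrary matrix valued conditions are new.

Section \ref{MaxwellSec} describes the Fourier modes. In Section
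\ref{THSec}, which treats time harmonic solutions, we bound the speed of
all conditions of a given order, construct the coupled conditions, and
combine the two in the main result, Theorem \ref{Main}. Section
\ref{TDSec} covers time discretizations, for which we add a
non-asymptotic estimate. Section \ref{Concl} discusses the scope of the
results.

\section{Maxwell's Equations}\label{MaxwellSec}

Let $\varepsilon,\mu>0$ and $\sigma\ge0$ be constant. We consider
\begin{equation}\label{maxw}
  -(\zeta\varepsilon+\sigma)\vec E+\curl\vec H=\vec J,\qquad
  \zeta\mu\vec H+\curl\vec E=\vec g\qquad\mbox{in $\R^3$}.
\end{equation}
Here $\zeta=i\omega$, $\omega>0$, for time harmonic solutions, and
$\zeta=2/\Delta t$ for one step of the implicit scheme used in
\cite{DGG}. Let $\vec k=(k_y,k_z)$ be the Fourier variable for $(y,z)$,
so that $\partial_y$ and $\partial_z$ become $ik_y$ and $ik_z$, and set
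\[
  \kappa=\sqrt{\zeta\mu(\zeta\varepsilon+\sigma)}\ne0,\qquad
  \lambda=\lambda(\vec k)=\sqrt{|\vec k|^2+\kappa^2}.
\]
Both radicands lie in the closed upper half plane, and we take the roots
with argument in $[0,\pi/2]$.

For $\vec J=\vec g=0$, the Beltrami fields $\vec F^\pm=\vec E\pm
i\frac{\zeta\mu}{\kappa}\vec H$ satisfy the decoupled equations
$\curl\vec F^\pm=\pm i\kappa\vec F^\pm$. If $\vec k=(t,0)$ and
$\xi=\lambda$ or $\xi=-\lambda$, substitution shows that
\begin{equation}\label{beltrami}
  \hat{\vec F}^\pm=a_\pm\,(\pm t,\ \pm i\xi,\ \kappa)^Te^{\xi x}
\end{equation}
is a solution for any $\vec a=(a_+,a_-)^T\in\C^2$. We describe the
tangential traces on a plane $x=\mbox{const}$ by the vector
\[
  \vec w=(F^+_z-iF^+_y,\ F^-_z-iF^-_y,\ F^+_z+iF^+_y,\ F^-_z+iF^-_y)^T,
\]
which is obtained from $(E_y,E_z,H_y,H_z)^T$ by a constant invertible
matrix. For $\vec k=|\vec k|(\cos\theta,\sin\theta)$, with $\theta=0$ if
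$\vec k=0$, rotating (\ref{beltrami}) gives
\begin{equation}\label{U}
  \hat{\vec w}=U(\xi)\vec a\,e^{\xi x},\qquad
  U(\xi)=\begin{bmatrix}
    e^{i\theta}(\kappa+\xi)&0\\
    0&e^{i\theta}(\kappa-\xi)\\
    e^{-i\theta}(\kappa-\xi)&0\\
    0&e^{-i\theta}(\kappa+\xi)
  \end{bmatrix}.
\end{equation}
The tangential components solve a first order system of size four in
$x$, and they determine the normal components. For $\lambda\ne0$, the
solutions (\ref{U}) with $\xi=\pm\lambda$ therefore span all solutions.
When $k_z=0$, the choice $\vec a=(1,1)^T$ is the TE mode, for which
$E_y=H_z=0$, and $\vec a=(1,-1)^T$ is the TM mode, for which
$E_z=H_y=0$.

\section{Time Harmonic Solutions}\label{THSec}

We now take $\zeta=i\omega$. The proofs use only that $\kappa\ne0$ and
$0\le\arg\kappa\le\pi/2$, which will allow us to reuse them in Section
\ref{TDSec}.

\subsection{Schwarz Algorithm with General Transmission Conditions}

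Let $\Omega_1=(-\infty,L)\times\R^2$ and $\Omega_2=(0,\infty)\times\R^2$,
with $L\ge0$. At step $n$, the algorithm solves (\ref{maxw}) in each
$\Omega_j$, with the radiation condition and with
\begin{equation}\label{Schwarz}
  {\cal B}_1\vec w^{1,n}={\cal B}_1\vec w^{2,n-1}\quad\mbox{at $x=L$},
  \qquad
  {\cal B}_2\vec w^{2,n}={\cal B}_2\vec w^{1,n-1}\quad\mbox{at $x=0$}.
\end{equation}
We call $({\cal B}_1,{\cal B}_2)$ \emph{conditions of order $d$} if their
symbols $B_j(\vec k)$ are $2\times4$ matrices of complex polynomials in
$k_y,k_z$ of degree at most $d$. Rational symbols are included after
clearing denominators, with $d$ the resulting degree. The conditions
\emph{separate the polarizations} if, for $k_z=0$, one row of each $B_j$
involves only $E_z,H_y$ and the other only $E_y,H_z$. All five cases in
\cite{DGG} are of order two in this sense, and they separate the
polarizations.

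For $n\ge1$ and $\lambda\ne0$, the radiation condition leaves the errors
\[
  U(\lambda)\vec a_1^ne^{\lambda(x-L)}\quad\mbox{in $\Omega_1$},\qquad
  U(-\lambda)\vec a_2^ne^{-\lambda x}\quad\mbox{in $\Omega_2$}.
\]
Put $P_j(\xi)=B_j(\vec k)U(\xi)$. The subdomain problems for the mode
$\vec k$ are uniquely solvable exactly when $P_1(\lambda)$ and
$P_2(-\lambda)$ are invertible. We then call $\vec k$ \emph{admissible},
and (\ref{Schwarz}) becomes
\begin{equation}\label{iter}
\begin{aligned}
  \vec a_1^{n+1}&=e^{-\lambda L}P_1(\lambda)^{-1}P_1(-\lambda)\vec a_2^n,\\
  \vec a_2^{n+1}&=e^{-\lambda L}P_2(-\lambda)^{-1}P_2(\lambda)\vec a_1^n.
\end{aligned}
\end{equation}
As in \cite{DGG}, the convergence factor per step is
\begin{equation}\label{R}
\begin{aligned}
  \rho(\vec k)&=\operatorname{spr}(R)^{1/2}\,|e^{-\lambda L}|,\\
  R&=P_1(\lambda)^{-1}P_1(-\lambda)P_2(-\lambda)^{-1}P_2(\lambda),
\end{aligned}
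\end{equation}
where $\operatorname{spr}$ is the spectral radius. We set
$\rho(\vec k)=\infty$ if $\vec k$ is not admissible.

The relevant frequencies are
\[
  K=\{\vec k\in\R^2:|\vec k|\le k_{\max}\}\setminus K_0,\qquad
  k_{\max}=C_0/h.
\]
Here $C_0>0$ is fixed, and $K_0$ is a fixed bounded set outside of which
$|\lambda|\ge\lambda_0$ for some $\lambda_0>0$. If $\sigma>0$, then
$K_0$ may be empty. If $\sigma=0$, it contains a neighborhood of the
resonance $|\vec k|=\omega\sqrt{\varepsilon\mu}$, as in \cite{DGG}. When
$L>0$ we also allow $h=0$, meaning $k_{\max}=\infty$. Our min-max problem
is
\begin{equation}\label{minmax}
  \rho_d^*(h,L)=\inf_{\mbox{\scriptsize conditions of order $d$}}\
  \sup_{\vec k\in K}\rho(\vec k).
\end{equation}
Throughout, we write
\[
  N=4d+2.
\]

\subsection{Convergence Analysis for Arbitrary Conditions}

The eigenvalues of $R$ are in general algebraic functions of $\vec k$
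and $\lambda$. The mean of their Cayley transforms, however, is a
rational function of low degree. This gives a scalar inequality.

\begin{lemma}\label{Scalar}
Given conditions of order $d\ge0$, put $M=4d+2$. There are complex
polynomials $p$ and $g$, with $\deg p\le M$ and $\deg g\le M-2$, with the
following property. If $\vec k=(t,0)$, $t\in\R$, is admissible and
$\operatorname{spr}(R)\le r<1$, then
\begin{equation}\label{scalarineq}
  |p(t)-\lambda g(t)|\le r\,|p(t)+\lambda g(t)|
  \quad\mbox{and}\quad p(t)+\lambda g(t)\ne0.
\end{equation}
If the conditions separate the polarizations, the same holds with
$M=2d+2$.
\end{lemma}

\begin{proof}
Changing $\theta$ from $0$ to $\pi$ only changes the sign of $U$, so we
may use $\theta=0$ for all real $t$. Then $P_j(\xi)=A_j(t)+\xi D_j(t)$,
with $2\times2$ matrix polynomials $A_j,D_j$ of degree at most $d$. Since
$\lambda^2=t^2+\kappa^2$,
\[
  \det P_j(\pm\lambda)=e_j(t)\pm\lambda o_j(t),\qquad
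  \deg e_j\le2d+2,\quad\deg o_j\le2d.
\]
Let $\Delta_\pm=\det P_1(\pm\lambda)\det P_2(\mp\lambda)$. Then
$\det R=\Delta_-/\Delta_+$ and
\[
  \Delta_+-\Delta_-=4\lambda p(t),\qquad p:=\tfrac12(o_1e_2-e_1o_2).
\]
The Schur complement formula gives
\[
  \Delta_+\det(I-R)=\det\begin{bmatrix}P_1(\lambda)&P_1(-\lambda)\\
  P_2(\lambda)&P_2(-\lambda)\end{bmatrix}=4\lambda^2g(t),\qquad
  g:=\det\begin{bmatrix}A_1&D_1\\A_2&D_2\end{bmatrix}.
\]
We have $\deg p\le4d+2$ and $\deg g\le4d$. If the eigenvalues
$\nu_1,\nu_2$ of $R$ have modulus at most $r<1$, then $g(t)\ne0$, and
\[
  \frac12\Big(\frac{1+\nu_1}{1-\nu_1}+\frac{1+\nu_2}{1-\nu_2}\Big)
  =\frac{1-\det R}{\det(I-R)}=\frac{p(t)}{\lambda g(t)}.
\]
The map $\nu\mapsto(1+\nu)/(1-\nu)$ sends $\{|\nu|\le r\}$ onto the disc
$\{Y:|Y-1|\le r|Y+1|\}$. This disc is convex and does not contain $-1$,
which proves (\ref{scalarineq}).

If the conditions separate the polarizations, then in the TE--TM basis,
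and after ordering the rows, both $P_j$ are diagonal. Their first
entries are $b_j(t)+\xi c_j(t)$, with $b_j,c_j$ of degree at most $d$.
One eigenvalue of $R$ is therefore
\[
  \frac{(b_1-\lambda c_1)(b_2+\lambda c_2)}
       {(b_1+\lambda c_1)(b_2-\lambda c_2)}
  =\frac{p-\lambda g}{p+\lambda g},
\]
where now $p=b_1b_2-(t^2+\kappa^2)c_1c_2$ and $g=c_1b_2-b_1c_2$. The
denominator is nonzero by admissibility.
\end{proof}

The next lemma limits the range on which (\ref{scalarineq}) can hold.
Using both signs of $t$ is what allows us to cover anisotropic
conditions.

\begin{lemma}\label{Cover}
Let $M\ge2$, $\deg p\le M$, $\deg g\le M-2$, $0<\vartheta<1$ and
$t_0\ge2|\kappa|$. If (\ref{scalarineq}) holds with $r=1-\vartheta$ for
all real $t$ with $t_0\le|t|\le t_1$, then $t_1\le
Ct_0\vartheta^{-2M}$, where $C$ depends only on $M$.
\end{lemma}

\begin{proof}
We may assume $t_1>2t_0$. In the given range,
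$|t|/2\le|\lambda|\le2|t|$. Squaring (\ref{scalarineq}) gives
\[
  \vartheta\,(|p|^2+|\lambda g|^2)\le4\re(\lambda\,\overline p\,g).
\]
Write $p=\sum p_mt^m$ and $g=\sum g_lt^l$, and add the inequalities at
$t$ and $-t$. Since $\lambda$ is even in $t$, the terms with $m+l$ odd
cancel on the right. Hence
\[
  \vartheta\Big(|p(t)|^2+\frac{t^2}4|g(t)|^2\Big)
  \le16\sum_{m+l\ \rm even}|p_m||g_l|\,t^{m+l+1},\qquad t_0\le t\le t_1.
\]
For $\tau\in[t_0,t_1/2]$, take the maximum over $t\in[\tau,2\tau]$. By
scaling and the equivalence of norms on polynomials of degree at most
$M$,
\begin{equation}\label{coef}
  0<\vartheta\Big(\max_m|p_m|^2\tau^{2m}+\max_l|g_l|^2\tau^{2l+2}\Big)
  \le C\max_{m+l\ \rm even}|p_m||g_l|\,\tau^{m+l+1}.
\end{equation}
The sum $m+l$ takes one of the $M$ values $0,2,\dots,2M-2$. For each
value, fix a pair $(m,l)$ that maximizes $|p_m||g_l|$. For every $\tau$,
one of these $M$ pairs attains the maximum on the right of (\ref{coef}).
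For this pair, $X=|p_m|\tau^m$ and $Y=|g_l|\tau^{l+1}$ are positive and
satisfy $\vartheta(X^2+Y^2)\le CXY$, so that
\[
  \vartheta/C\le\frac{|p_m|}{|g_l|}\,\tau^{m-l-1}\le C/\vartheta.
\]
The exponent $m-l-1$ is odd, hence nonzero. Each pair thus confines
$\log\tau$ to an interval of length at most $2\log(C/\vartheta)$. These
$M$ intervals cover $[\log t_0,\log(t_1/2)]$, and the claim follows.
\end{proof}

\begin{theorem}\label{Lower}
Let $d\ge0$ and $M=4d+2$. There is a constant $C$, depending only on
$d$, $\kappa$, $K_0$ and $C_0$, such that all conditions of order $d$
satisfy
\[
  \sup_{\vec k\in K}\rho(\vec k)\ge
  1-C\max\big(h^{\frac1{2M}},\,L^{\frac1{2M+1}}\big).
\]
For conditions that separate the polarizations, this holds with
$M=2d+2$.
\end{theorem}

\begin{proof}
Suppose $\rho\le1-\vartheta$ on $K$, with $0<\vartheta<1$. Fix
$t_0\ge2|\kappa|$ such that $K_0\subset\{|\vec k|<t_0\}$, and let
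$t_1=\min(k_{\max},\vartheta/(4L))$, with $1/0=\infty$. For $\vec
k=(t,0)$ with $t_0\le|t|\le t_1$, (\ref{R}) gives
\[
  \operatorname{spr}(R)\le(1-\vartheta)^2e^{4|t|L}
  \le(1-\vartheta)^2e^{\vartheta}\le1-\vartheta.
\]
By Lemmas \ref{Scalar} and \ref{Cover}, $t_1\le Ct_0\vartheta^{-2M}$.
Depending on which term defines $t_1$, we obtain $\vartheta^{2M}\le C'h$
or $\vartheta^{2M+1}\le C'L$.
\end{proof}

\subsection{Transmission Conditions that Couple the Polarizations}
\label{Construction}

From now on $d\ge2$ is even. For a function $f$ of $\xi$ we write
$f^*(\xi)=f(-\xi)$, without complex conjugation. We put $\vec
u\wedge\vec v=\det[\vec u,\vec v]$ for vectors in $\C^2$, and
$J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. A matrix
is antidiagonal if its diagonal vanishes. We first show how to turn a
matrix polynomial in $\xi$ into a tangential differential operator.

\begin{lemma}\label{Realize}
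Let $P(\xi)$ be a $2\times2$ matrix polynomial of degree at most $d+1$,
such that $P(\kappa)$ is diagonal and $P(-\kappa)$ is antidiagonal. Then
there is a $2\times4$ polynomial symbol $B$ of degree at most $d$ with
\[
  B(\vec k)U(\xi)=\dg(e^{i\theta},e^{-i\theta})P(\xi)
  \qquad\mbox{for all $\vec k$ and $\xi=\pm\lambda$}.
\]
\end{lemma}

\begin{proof}
By assumption, there are polynomials $\pi_{lm}$ of degree at most $d$
with
\[
  P=\begin{bmatrix}(\kappa+\xi)\pi_{11}&(\kappa-\xi)\pi_{12}^*\\
  (\kappa-\xi)\pi_{21}^*&(\kappa+\xi)\pi_{22}\end{bmatrix}.
\]
Each of them can be written as
\[
  \pi_{lm}(\xi)=\alpha_{lm}(\xi^2-\kappa^2)
  -(\xi-\kappa)^2\beta_{lm}(\xi^2-\kappa^2),
\]
with polynomials $\alpha_{lm}$ and $\beta_{lm}$ of degrees at most $d/2$
and $d/2-1$. Indeed, the odd part of $\pi_{lm}$ must equal
$2\kappa\xi\beta_{lm}(\xi^2-\kappa^2)$, which determines $\beta_{lm}$,
and the even part then determines $\alpha_{lm}$. With $k_\pm=k_y\pm
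ik_z$, take
\begin{equation}\label{Bexplicit}
  B(\vec k)=\begin{bmatrix}
   \alpha_{11}&\alpha_{12}&k_+^2\beta_{11}&k_+^2\beta_{12}\\
   k_-^2\beta_{21}&k_-^2\beta_{22}&\alpha_{21}&\alpha_{22}
  \end{bmatrix},
\end{equation}
where all $\alpha_{lm},\beta_{lm}$ are evaluated at $|\vec k|^2$. The
claim follows from (\ref{U}), from $k_\pm^2=|\vec k|^2e^{\pm2i\theta}$,
and from $|\vec k|^2(\kappa\mp\xi)=-(\kappa\pm\xi)(\kappa\mp\xi)^2$.
\end{proof}

For a matrix polynomial $Q_j$ with $\det Q_j\not\equiv0$, put
$C_j=Q_j^{-1}Q_j^*$. If $Q_1$ and $Q_2$ satisfy the assumptions of Lemma
\ref{Realize}, then so do $Q_1$ and $JQ_2^*$. Applying the lemma to the
latter two gives conditions of order $d$. A mode with $\lambda\ne0$ is
admissible for them exactly when $Q_1(\lambda)$ and $Q_2(\lambda)$ are
invertible, and then
\begin{equation}\label{RC}
  R=C_1(\lambda)C_2(\lambda).
\end{equation}

\begin{remark}\label{Simple}\rm
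The mechanism can be seen in a simple family. For any nonzero
polynomials $\pi_1,\dots,\pi_4$ of degree at most $d$, take
\[
  Q_1=(\kappa+\xi)\dg(\pi_1,\pi_2),\qquad
  Q_2=\begin{bmatrix}\kappa+\xi&\kappa-\xi\\\kappa-\xi&\kappa+\xi
  \end{bmatrix}\dg(\pi_3,\pi_4).
\]
Then $C_1$ is diagonal and $C_2$ is antidiagonal, so the two Beltrami
fields are exchanged in each double step, and
\[
  R^2=\Big(\frac{\kappa-\lambda}{\kappa+\lambda}\Big)^2
  \prod_{l=1}^4\frac{\pi_l(-\lambda)}{\pi_l(\lambda)}\,I.
\]
The choice $\pi_1=\pi_2=(\kappa+\xi)(s_1+\xi)$, $\pi_3=\pi_4=s_2+\xi$
reproduces the convergence factor of Case 5 in \cite{DGG}. In general
the family has $4d$ free zeros. To match Theorem \ref{Lower}, we need
two more.
\end{remark}

To obtain them, we first replace the conditions at $\pm\kappa$ in Lemma
\ref{Realize} by conditions on traces.

\begin{lemma}\label{Normalize}
Let $Q_1,Q_2$ be $2\times2$ matrix polynomials of degree at most $d+1$
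that are invertible at $\pm\kappa$. Suppose that $C_1$, $C_2$ and
$C_1C_2$ have trace zero at $\xi=\kappa$. Then there are conditions of
order $d$ such that every mode with $\lambda\ne0$ and $Q_1(\lambda)$,
$Q_2(\lambda)$ invertible is admissible, with $R$ similar to
$C_1(\lambda)C_2(\lambda)$.
\end{lemma}

\begin{proof}
Traceless $2\times2$ matrices satisfy $AB+BA=\tr(AB)I$. Hence
$C_1(\kappa)$ and $C_2(\kappa)$ anticommute, and both anticommute with
$D=C_1(\kappa)C_2(\kappa)$. The matrix $D$ is invertible and traceless,
so $X^{-1}DX=\dg(\nu,-\nu)$ for some invertible $X$ and some $\nu\ne0$.
It follows that both matrices $X^{-1}C_j(\kappa)X$ are antidiagonal. Put
\[
  \tilde Q_j(\xi)=X^{-1}Q_j(\kappa)^{-1}Q_j(\xi)X.
\]
Then $\tilde Q_j(\kappa)=I$, $\tilde Q_j(-\kappa)$ is antidiagonal, and
$\tilde Q_j^{-1}\tilde Q_j^*=X^{-1}C_jX$. Now apply (\ref{RC}) to
$\tilde Q_1,\tilde Q_2$.
\end{proof}

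We can now define the new conditions. Let $\vec s=(s_1,\dots,s_N)$ have
distinct entries in $\C\setminus\{0,\pm\kappa\}$. Let
$I_1=\{1,\dots,d\}$, $I_2=\{d+1,\dots,2d\}$, $I_3=\{2d+1,\dots,N-1\}$,
and
\[
  v_l(\xi)=\prod_{m\in I_l}\Big(1+\frac\xi{s_m}\Big),\qquad
  \ell(\xi)=1+\frac\xi{s_N}.
\]
Denote by $\gamma_m$ the residue of $v_3/(v_1v_2)$ at $-s_m$, and set
\[
  \Phi_2=-\sum_{m\in I_2}\frac{\gamma_m}{\xi+s_m},\qquad
  \Phi_1=\Phi_2+\frac{v_3}{v_1v_2},\qquad
  \Psi_{ll'}=\Phi_l\ell^*-\ell\,\Phi_{l'}^*,\qquad W=v_1v_2^*.
\]
For $l=1,2$, the function $\Phi_l$ has only simple poles, at $-s_m$ with
$m\in I_l$, and it grows at most linearly, because $\deg v_3=2d+1$.
Thus $v_l\Phi_l$ is a polynomial of degree at most $d+1$. If
$W(\kappa)\ne W(-\kappa)$, define
\begin{equation}\label{chi}
  \chi=-\frac{(W\Psi_{12})(\kappa)+(W\Psi_{12})(-\kappa)}
             {\kappa\,(W(\kappa)-W(-\kappa))},\qquad
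  \vec u_l=v_l\begin{pmatrix}\Phi_l-\chi s_N/2\\ \ell\end{pmatrix},
  \quad l=1,2.
\end{equation}
The $\vec u_l$ are polynomials of degree at most $d+1$. Since
$\ell^*-\ell=-2\xi/s_N$, they satisfy
\begin{equation}\label{wedge}
  \vec u_1\wedge\vec u_2=\ell v_3,\qquad
  \vec u_l\wedge\vec u_{l'}^*=v_lv_{l'}^*\,(\chi\xi+\Psi_{ll'}).
\end{equation}
The polynomial $\vec u_l\wedge\vec u_l^*$ is odd, so $(\vec
u_l\wedge\vec u_l^*)/\xi$ is an even polynomial of degree at most $2d$.
We call $\vec s$ \emph{regular} if it meets the requirements made so far
and, for $l=1,2$, this even polynomial has degree exactly $2d$ and no
zero in $\{0,\pm\kappa\}$. We then choose a factorization
\begin{equation}\label{factor}
  \vec u_l\wedge\vec u_l^*=\xi\,q_lq_l^*,\qquad
  q_l=\mbox{const}\cdot\prod_{m\in I_l}(\xi+\hat s_m),\qquad l=1,2,
\end{equation}
and we set $\hat s_m=s_m$ for $m>2d$. We call $\hat{\vec s}=(\hat
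s_1,\dots,\hat s_N)$ a vector of \emph{effective parameters}. Finally,
let
\begin{equation}\label{Qs}
  Q_1=[\vec u_1,\vec u_2],\qquad
  Q_2=\begin{bmatrix}1&1\\\xi&-\xi\end{bmatrix}\dg(q_1,q_2).
\end{equation}
For $d=2$, the factorization (\ref{factor}) requires only the solution
of two quadratic equations in $\xi^2$.

\begin{theorem}\label{Factor}
Let $d\ge2$ be even and let $\vec s$ be regular. Then (\ref{Qs})
satisfies the assumptions of Lemma \ref{Normalize}. For the resulting
conditions of order $d$, every mode with $\lambda\notin\{0,-\hat
s_1,\dots,-\hat s_N\}$ is admissible, and
\begin{equation}\label{rhonew}
  \rho(\vec k)=\Big|\prod_{m=1}^{4d+2}
  \frac{\hat s_m-\lambda}{\hat s_m+\lambda}\Big|^{1/4}|e^{-\lambda L}|.
\end{equation}
Moreover, for $n\ge1$, the error in this mode at step $n+4$ equals the
error at step $n$ times a scalar of modulus $\rho(\vec k)^4$.
\end{theorem}

\begin{proof}
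Both $Q_j$ have degree at most $d+1$. Their determinants are $\ell v_3$
and $-2\xi q_1q_2$, which vanish neither at $\pm\kappa$ nor at the
stated values of $\lambda$. Cramer's rule and (\ref{factor}) give
\[
  C_1=\frac1{\ell v_3}\begin{bmatrix}
   \vec u_1^*\wedge\vec u_2&-\xi q_2q_2^*\\
   \xi q_1q_1^*&\vec u_1\wedge\vec u_2^*\end{bmatrix},\qquad
  C_2=\begin{bmatrix}0&q_2^*/q_1\\q_1^*/q_2&0\end{bmatrix}.
\]
Hence $\tr C_2=0$ and
\[
  \tr(C_1C_2)=\frac{-\xi q_2^*q_1^*+\xi q_1^*q_2^*}{\ell v_3}=0
\]
identically in $\xi$. By (\ref{wedge}), $\ell v_3\tr
C_1=\varphi+\varphi^*$ with $\varphi=W(\chi\xi+\Psi_{12})$. This
vanishes at $\kappa$ by the choice of $\chi$, so Lemma \ref{Normalize}
applies. Since $\tr R=0$, the Cayley--Hamilton theorem gives
$R^2=-\det(R)I$, and
\[
  -\det R=\frac{\ell^*v_3^*q_1^*q_2^*}{\ell v_3q_1q_2}(\lambda)
  =\prod_{m=1}^N\frac{\hat s_m-\lambda}{\hat s_m+\lambda}.
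\]
This proves (\ref{rhonew}), and also the last assertion in $\Omega_1$.
In $\Omega_2$ the two matrices in (\ref{iter}) are multiplied in the
opposite order, which changes neither the trace nor the determinant.
\end{proof}

For large and well separated parameters, the construction is always
possible, and the effective parameters are close to the given ones.

\begin{lemma}\label{Locate}
There are $\tau_0,C>0$, depending only on $d$, with the following
property. If $|s_{m+1}|\ge4|s_m|$ for $1\le m<N$ and
$\tau:=|\kappa/s_1|\le\tau_0$, then $\vec s$ is regular, the zeros of
$\vec u_l\wedge\vec u_l^*$ are simple, and the effective parameters can
be chosen so that
\[
  |\hat s_m-s_m|\le C\tau^2|s_m|,\qquad m=1,\dots,N.
\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $d$. Consider the set
\[
  G=\{\xi:\ |\xi|\le2|s_{2d}|,\ \ |\xi\pm s_m|\ge|s_m|/4
  \mbox{ for both signs and all $m\le2d$}\},
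\]
which is symmetric about $0$. The closed discs $|\xi\pm s_m|\le|s_m|/4$
are pairwise disjoint. Hence $G$ contains their boundary circles for
$m\le2d$, and it contains the disc $|\xi|\le|s_1|/2$.

On $G$ we have $|v_1v_2|\ge4^{-2d}$, $|v_3|\le(3/2)^{2d+1}$ and
$|\ell|\le3/2$. Integrating over the circle around $-s_m$ gives
$|\gamma_m|\le C|s_m|$. Therefore $\Phi_1$, $\Phi_2$ and all
$\Psi_{ll'}$ are bounded by a constant on $G$.

The functions $W$ and $W\Psi_{12}$ are holomorphic and bounded by a
constant on $|\xi|\le|s_1|/2$, and
$(W\Psi_{12})(0)=\Phi_1(0)-\Phi_2(0)=1$. Cauchy's estimates give
\begin{align*}
  (W\Psi_{12})(\kappa)+(W\Psi_{12})(-\kappa)&=2+O(\tau^2),\\
  W(\kappa)-W(-\kappa)&=2\kappa W'(0)+O(\tau^3).
\end{align*}
Here $W'(0)=\sum_{I_1}s_m^{-1}-\sum_{I_2}s_m^{-1}$, so
$|s_1W'(0)-1|\le1/3$. For small $\tau_0$ we obtain
$\tau\le|W(\kappa)-W(-\kappa)|\le3\tau$. Thus $\chi$ is defined, and
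$|\chi|\ge1/(3|\kappa|\tau)$.

Let $l\in\{1,2\}$ and $m\in I_l$. On the circle $|\xi-s_m|=|s_m|/4$ we
have $|\chi\xi|\ge1/(4\tau^2)$, and so, by (\ref{wedge}),
\[
  \frac{\vec u_l\wedge\vec u_l^*}{\chi\xi}=v_lv_l^*(1+\psi),\qquad
  |\psi|=\Big|\frac{\Psi_{ll}}{\chi\xi}\Big|\le C\tau^2<\frac12.
\]
By Rouch\'e's theorem, the polynomial on the left has exactly one zero
$\hat s_m$ inside the circle. The argument principle and an integration
by parts give
\[
  \hat s_m-s_m=-\frac1{2\pi i}\oint\log(1+\psi)\,d\xi=O(\tau^2|s_m|).
\]
Since the polynomial is even, it has the $2d$ distinct zeros $\pm\hat
s_m$, $m\in I_l$. It is nonzero and of degree at most $2d$, so these are
all its zeros, and they are simple. Their moduli are at least
$3|s_1|/4>|\kappa|$, and hence $\vec s$ is regular.
\end{proof}

\subsection{A Hierarchy with the Best Possible Exponents}

We now choose the parameters and solve (\ref{minmax}) up to constant
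factors in $1-\rho_d^*$.

\begin{theorem}\label{Main}
Let $d\ge2$ be even and $\sigma\ge0$, and set
\[
  \delta=\max\big(h^{\frac1{8d+4}},\,L^{\frac1{8d+5}}\big).
\]
There are $c,C,\delta_0>0$, depending only on $d$, $\kappa$, $K_0$,
$\lambda_0$ and $C_0$, such that for $0<\delta\le\delta_0$
\[
  1-C\delta\le\rho_d^*(h,L)\le1-c\delta.
\]
The conditions of Theorem \ref{Factor} with the parameters
\begin{equation}\label{params}
  s_m=e^{i\pi/4}\lambda_0\,\delta^{1-2m},\qquad m=1,\dots,4d+2,
\end{equation}
satisfy $\rho(\vec k)\le1-c\delta$ for all $\vec k\in K$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{Lower}. For small $\delta$, Lemma
\ref{Locate} applies to (\ref{params}), and gives
\[
  |\arg\hat s_m-\pi/4|\le\pi/12,\qquad 1/2\le|\hat s_m/s_m|\le2.
\]
Let $\vec k\in K$. Since $0\le\arg\lambda\le\pi/2$, we have
$\re(\lambda\overline{\hat s_m})\ge|\lambda||\hat s_m|/2$. Hence $\vec
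k$ is admissible, and for every $m$
\begin{equation}\label{onefactor}
  \Big|\frac{\hat s_m-\lambda}{\hat s_m+\lambda}\Big|^2
  =1-\frac{4\re(\lambda\overline{\hat s_m})}{|\hat s_m+\lambda|^2}
  \le1-\frac12\min\Big(\Big|\frac\lambda{\hat s_m}\Big|,
  \Big|\frac{\hat s_m}\lambda\Big|\Big).
\end{equation}
Put $A=\max(1,(C_0+|\kappa|)/\lambda_0)$, so that $h|\lambda|\le
A\lambda_0$ on $K$ for $h\le1$.

Suppose first that $|\lambda|\le A\lambda_0\delta^{-2N}$. The intervals
$[\delta|s_m|,|s_m|/\delta]$ cover $[\lambda_0,\lambda_0\delta^{-2N}]$.
For some $m$, the minimum in (\ref{onefactor}) is therefore at least
$\delta/(2A)$. All other factors in (\ref{rhonew}) have modulus at most
one, so $\rho(\vec k)\le(1-\delta/(4A))^{1/8}$.

Suppose now that $|\lambda|>A\lambda_0\delta^{-2N}$. Then
$h<\delta^{2N}$, and so $L=\delta^{2N+1}$. For small $\delta$ we also
have $|\lambda|\ge2|\kappa|$, which implies $\re\lambda^2>0$ and
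$\re\lambda\ge|\lambda|/2$. Thus $\rho(\vec k)\le e^{-|\lambda|L/2}\le
e^{-\lambda_0\delta/2}$. In both cases $\rho(\vec k)\le1-c\delta$.
\end{proof}

The upper bound is also a norm estimate. By Theorem \ref{Factor} and
Plancherel's identity, if the error has its frequencies in $K$, then
from the first iterate on, every four steps reduce its $L^2$ norm on
each plane $x=\mbox{const}$ by at least the factor $(1-c\delta)^4$.
Table \ref{Tab} compares the exponents.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
 Conditions & $L=h$ & $L=0$\\\hline
 Case 5 of \cite{DGG}, time harmonic, $\sigma=0$ & $1/5$ & $1/4$\\
 Case 5 of \cite{DGG}, time discretized, $\sigma=0$ & $1/6$ & $1/5$\\\hline
 Order 2, separating the polarizations & $\ge1/13$ & $\ge1/12$\\
 Order 2, best possible & $1/21$ & $1/20$\\\hline
 Order $d$, separating the polarizations & $\ge1/(4d+5)$ & $\ge1/(4d+4)$\\
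 Even order $d\ge2$, best possible & $1/(8d+5)$ & $1/(8d+4)$\\\hline
\end{tabular}
\caption{The exponent $\alpha$ in $1-\rho\asymp h^\alpha$; smaller is
better. The last four rows hold for all $\sigma\ge0$, in the time
harmonic and in the time discretized case.}
\label{Tab}
\end{table}

\section{The Case of Time Discretization}\label{TDSec}

For $\zeta=2/\Delta t$ we have $\kappa>0$ and $\lambda\ge\kappa$. All
results of Section \ref{THSec}, including Theorem \ref{Main}, hold with
the same proofs for fixed $\Delta t$. No frequency has to be excluded,
since one can take $K_0=\emptyset$ and $\lambda_0=\kappa$. Because
$\lambda$ is real, we can also give an estimate that contains no
unspecified constant. For this we need more freedom in the effective
parameters.

\begin{lemma}\label{Dense}
For even $d\ge2$, the vectors $\hat{\vec s}$ of effective parameters
that arise from regular $\vec s$ are dense in $\C^N$.
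\end{lemma}

\begin{proof}
The coefficients of $\vec u_l\wedge\vec u_l^*$ are rational functions of
$\vec s$. The pairs $(\vec s,\hat{\vec s})$ in question are therefore
described by finitely many polynomial equations and inequations, that
is, they form a constructible set. By Chevalley's theorem, the
projection of a constructible set is constructible. So the set $S$ of
all $\hat{\vec s}$ is constructible, and it either lies in a proper
algebraic subset of $\C^N$ or contains the complement of one. It remains
to show that $S$ has an interior point.

Fix a closed ball in the open set where $s_1\ne0$ and $|s_{m+1}|>4|s_m|$
for all $m$. For large $T>0$, Lemma \ref{Locate} defines on this ball
the map $\vec s\mapsto T^{-1}\hat{\vec s}(T\vec s)$. It is holomorphic,
since the zeros are simple, and it tends uniformly to the identity as
$T\to\infty$. Its Jacobian at the center is thus invertible for large
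$T$, and the inverse function theorem gives an interior point of $S$.
\end{proof}

Let now $K=\{k_{\min}\le|\vec k|\le k_{\max}\}$, with $0\le
k_{\min}<k_{\max}<\infty$, and let $[\lambda_{\min},\lambda_{\max}]$ be
the range of $\lambda$ on $K$. Define
\[
  Z_N=\min_{s_1,\dots,s_N>0}\
  \max_{\lambda_{\min}\le\lambda\le\lambda_{\max}}
  \Big|\prod_{m=1}^N\frac{s_m-\lambda}{s_m+\lambda}\Big|.
\]
We use two known facts about this problem of Zolotarev. First, the
optimal product takes the values $\pm Z_N$ with alternating signs at
$N+1$ points of the interval; see \cite{Wachspress}. Second,
\begin{equation}\label{Zbound}
  Z_N\le2\exp\Big(-\frac{\pi^2N}{2\log(4\lambda_{\max}/\lambda_{\min})}\Big);
\end{equation}
see \cite{BT}, where the Zolotarev number of the interval and its
reflection is our $Z_N^2$.

\begin{theorem}\label{Nonasymptotic}
In the time discretized case, let $\sigma\ge0$, $L=0$, and let $d\ge2$
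be even. Then for all $\Delta t>0$ and $0\le k_{\min}<k_{\max}<\infty$,
\[
  Z_{4d+2}^{1/2}\le\rho_d^*\le Z_{4d+2}^{1/4}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{Dense}, the effective parameters can be taken arbitrarily
close to Zolotarev's. The upper bound then follows from (\ref{rhonew}).

For the lower bound, suppose that some conditions of order $d$ have
$r:=\sup_K\rho^2<Z_N$. Take $p,g$ from Lemma \ref{Scalar}, with $M=N$.
For real $t$, write
\begin{align*}
  \sum_{\pm}\big(|p(\pm t)|^2+(t^2+\kappa^2)|g(\pm t)|^2\big)&=S(t^2),\\
  \sum_{\pm}2\re\big(\overline{p(\pm t)}\,g(\pm t)\big)&=V(t^2),
\end{align*}
with real polynomials $S$ and $V$ of degrees at most $N$ and $N-1$. Then
\[
  \Pi(\xi)=S(\xi^2-\kappa^2)+\xi V(\xi^2-\kappa^2)
\]
has degree at most $2N$. Its value at $\lambda$ is the sum of
$|p+\lambda g|^2$ at $t$ and $-t$, and its value at $-\lambda$ is the
same sum for $|p-\lambda g|^2$. By (\ref{scalarineq}),
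\[
  \Pi>0,\qquad 0\le\Pi^*/\Pi\le r^2<Z_N^2
  \qquad\mbox{on $[\lambda_{\min},\lambda_{\max}]$}.
\]
Let $q(\xi)=\prod_m(s_m+\xi)$, with Zolotarev's parameters. By the
alternation property, there are points $\xi_0<\dots<\xi_{2N}$ in the
interval such that $(q^*/q)^2(\xi_j)$ equals $Z_N^2$ for even $j$ and
$0$ for odd $j$. The polynomial $(q^*)^2\Pi-q^2\Pi^*$ is odd and has
degree at most $4N$. It therefore equals $\xi D(\xi^2)$ with $\deg
D\le2N-1$. We have $D(\xi_j^2)>0$ for even $j$ and $D(\xi_j^2)\le0$ for
odd $j$, so that
\[
  \sum_{j=0}^{2N}\frac{D(\xi_j^2)}{\prod_{l\ne j}(\xi_j^2-\xi_l^2)}>0.
\]
This sum is a divided difference of $D$ of order $2N$, and must vanish.
The contradiction proves $\sup_K\rho\ge Z_N^{1/2}$.
\end{proof}

In this setting, the best value of $|\log\rho|$ over the family of
Theorem \ref{Factor} is thus at least half of the best value over all
conditions of the same order, for every mesh size and time step. For
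example, if $d=2$ and $\lambda_{\max}/\lambda_{\min}=1000$, then
(\ref{Zbound}) gives $\rho_2^*<0.27$.

\section{Conclusions}\label{Concl}

For the model problem of \cite{DGG} on two half spaces, we have
determined how the best convergence factor among all transmission
conditions of a given even order $d\ge2$ depends on the mesh size and
the overlap. The result covers the time harmonic equations away from
resonance and the time discretized equations, with or without
conductivity. The best exponents cannot be reached by splitting
Maxwell's equations into scalar TE and TM problems. They are reached by
explicit conditions that couple the two, and for second order conditions
they are $1/20$ without overlap and $1/21$ with overlap $h$.

Our analysis concerns the continuous iteration without relaxation or
Krylov acceleration, and the mesh enters only through $k_{\max}$. The
advantage over the best conditions that separate the polarizations is
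asymptotic. We have not made numerical experiments, and we do not claim
this advantage on moderate meshes. The matrix $R$ need not be normal, so
although the error contracts over every four steps, it may grow in
between. Discretization, curved interfaces and many subdomains remain to
be studied, as does the best constant in Theorem \ref{Main}. For odd
$d\ge3$, Theorem \ref{Lower} and the conditions of order $d-1$ place the
exponent without overlap between $1/(8d+4)$ and $1/(8d-4)$, and its
exact value is open.

\end{document}
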